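# Anytime-Feasible Descent to the Optimal Noise Floor Under Gradient Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real-time systems often act on an unfinished optimization run, so every iterate must be feasible even when gradients are inaccurate. For exact function values and known gradient-error bounds $\delta_i$, Sharifi, Wang, and Fazlyab gave an anytime-feasible method with an $O(1/K)$ bound on the mean squared search direction. Their convergence theorem does not bound a KKT residual, and their method can stop at twice the error level. We give an anytime-feasible method that needs neither the error bounds nor the smoothness constant. Under a constraint qualification, one of its first $K$ iterates has KKT residual at most $\delta_0+\sum_i\mu_i\delta_i+O(1/K)$, where $\mu$ is the multiplier and the $\delta_i>0$ are fixed. No method, even a randomized one with infeasible queries, can lower this floor by a constant factor with a dimension-free number of evaluations. For a common error level $\delta$, smoothness constant $L$, and initial gap $\Delta\ge\delta^2/L$, we prove that reaching Fritz John residual $\varepsilon>\delta$ has optimal iteration complexity $\Theta(L\Delta/(\varepsilon^2-\delta^2))$ for any fixed number $m$ of constraints, with $O(1)$ evaluations per iteration. The upper bound holds uniformly in $m$ at the cost of a logarithmic factor in function evaluations.

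## I. INTRODUCTION

An optimizer inside a control loop may reach its deadline before it converges. The current iterate is then applied to the system, so it must satisfy the constraints. When gradients come from an approximate model, two questions arise: how close to stationarity can such a method get, and how quickly?

Sharifi, Wang, and Fazlyab [1] study this setting with exact function values and norm-bounded gradient errors. Their method takes directions that are safe for every gradient compatible with the estimates. Their main theorem establishes strict feasibility and an $O(1/K)$ bound on the average squared direction norm. It requires known error bounds and does not determine the stationarity error of the iterates.

We answer both questions in the same oracle model. Our method takes a step using the estimated gradients, measures the functions, and repairs the step by minimum-norm corrections. The central result is that the violation of the repair targets decays like $(2/3)^j$, *however close the errors are to the information-theoretic limit and however many constraints there are*. This has three consequences.

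1. The iterates remain feasible and approach the floor $\delta_0+\sum_i\mu_i\delta_i$, without knowledge of any problem constant (Theorem 2). Feasibility holds for arbitrary gradient errors, and convergence extends to unbounded random errors.
2. This floor is optimal, including its leading constant (Theorem 4).
3. The cost of approaching it is of order $L\Delta/(\varepsilon^2-\delta^2)$ (Theorems 3 and 5).

### A. Related Work

With exact gradients, feasibility is maintained by feasible-direction methods [2], [3], moving balls [4], and safe sequential QCQP [5]. Li and Milz [6] prove an $O(\varepsilon^{-2})$ Fritz John bound for an extension of [2]. Our stationarity measure modifies the classical optimality function of [2], [3] to account for errors.

Noise-tolerant SQP and interior-point methods [7]–[9] also allow noisy values, but are not designed to keep iterates feasible. The log-barrier method of [10] is feasible with high probability under stochastic noise and uses averaging, which cannot remove adversarial errors. Directions that descend for all admissible errors appear in [1] and, for multiobjective problems, in [11].

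Without constraints, the analysis of Ajalloeian and Stich [12] already bounds the average squared gradient norm by $\delta^2+O(L\Delta/K)$. Section II-B shows why following the estimated direction fails when constraints are present. The lower bound of Shyam and Bullins [13] for zero-respecting methods has deterministic term $\Omega(L\Delta/\varepsilon^2)$ in our notation. That term stays bounded as $\varepsilon\downarrow\delta$, whereas ours diverges at the correct rate.

Our correction step is the Newton method for inequalities of Pshenichnyi [14] and Robinson [15], with a frozen inexact Jacobian. An inexact variant is analyzed in [16], and frozen Jacobians are used to restore feasibility in [17]. Our contribution is its analysis up to the sharp error threshold. Our rate lower bound combines the theorem of Carmon, Duchi, Hinder, and Sidford [18] with the standard device of a hidden random direction.

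## II. BACKGROUND AND PROBLEM STATEMENT

### A. Problem Statement

For $m\ge1$, write $[m]=\{1,\dots,m\}$ and $[0,m]=\{0,\dots,m\}$. The problem is
$$f^\star=\inf_{x\in\mathcal F}f_0(x)>-\infty,\qquad \mathcal F=\{x\in\mathbb R^n: f_i(x)\le0,\ i\in[m]\}.\tag{1}$$
A point $x^0\in\mathcal F$ is given, possibly on the boundary, and $\Delta$ denotes an upper bound on $f_0(x^0)-f^\star$.

A *value call* returns $f_0(x),\dots,f_m(x)$ exactly. A *gradient call* returns estimates, possibly adversarial, with
$$\|\widehat{\nabla f}_i(x)-\nabla f_i(x)\|\le\delta_i,\qquad i\in[0,m].\tag{2}$$
Let $\delta_{\min}$ and $\delta_{\max}$ be the smallest and largest of the $\delta_i\ge0$. As in the line search of [1], trial points may be infeasible, but accepted iterates may not.

**Assumption 1 (Smoothness).** Every $\nabla f_i$, $i\in[0,m]$, is $L$-Lipschitz on $\mathbb R^n$, with $L>0$.

The next assumption is used only to pass from Fritz John to KKT multipliers.

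**Assumption 2 (MFCQ with margin).** There are $\sigma,G>0$ such that, at each $x\in\mathcal F$ with $f_0(x)\le f_0(x^0)$, we have $\|\nabla f_0(x)\|\le G$, and some $v$ with $\|v\|\le1$ satisfies
$$f_i(x)+\nabla f_i(x)^\top v+\delta_i\|v\|\le-\sigma,\qquad i\in[m].$$

If this sublevel set is compact, it suffices that each of its points admit a unit vector $d$ with $\nabla f_i(x)^\top d<-\delta_i$ for all active $i$. For zero errors this is the Mangasarian–Fromovitz condition.

Let $\mathcal S=\{\lambda\in\mathbb R_+^{m+1}:\sum_{i=0}^m\lambda_i=1\}$.

**Definition 1 (Stationarity relative to the floor).** A point $x\in\mathcal F$ is *$(\xi,\theta)$-stationary* if some $\lambda\in\mathcal S$ satisfies
$$\Big\|\sum_{i=0}^m\lambda_i\nabla f_i(x)\Big\|\le\sum_{i=0}^m\lambda_i\delta_i+\xi,\qquad \sum_{i=1}^m\lambda_i|f_i(x)|\le\theta.\tag{3}$$
It is a *floor point* if this holds with $\xi=\theta=0$.

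For zero errors, floor points are exactly the Fritz John points.

### B. Safe Sequential SOCP

The method of [1] backtracks along the solution $u(x)$ of
$$\begin{aligned}\min_u\ &\tfrac12\|u\|^2+\widehat{\nabla f}_0(x)^\top u+\delta_0\|u\|\\ \text{s.t. }&\widehat{\nabla f}_i(x)^\top u+\delta_i\|u\|+\alpha f_i(x)+w_i\|u\|^2\le0,\quad i\in[m],\end{aligned}\tag{4}$$
where $\alpha,w_i>0$. Theorem 3 of [1] gives an exponentially decaying feasibility margin and $\frac1K\sum_{k<K}\|u(x^k)\|^2=O(1/K)$. Stationarity is certified only when $u(x)=0$ at a strictly feasible point. That event forces $\|\nabla f_0(x)\|\le2\delta_0$, so it cannot occur near a boundary solution where $\nabla f_0$ is large.

The factor two is attained. Take $f_0(x)=x^2/2$, $f_1\equiv-1$, $x^0=2\delta_0$, and $\widehat{\nabla f}_0(x^0)=\delta_0$. Then $u(x^0)=0$, and the method stops with KKT residual $2\delta_0$.

Dropping the robust terms does not solve the problem. Suppose that $f_1(x)=0$, $\delta_0=\delta_1=1$, and
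$$\nabla f_0=(\tfrac32,0),\quad \nabla f_1=(-\tfrac12,3),\quad \widehat{\nabla f}_0=(\tfrac12,0),\quad \widehat{\nabla f}_1=(\tfrac12,3).$$
Every convex combination of the true gradients has norm at least $9/(2\sqrt{13})>1$, so $x$ is not a floor point. Yet (4) returns zero, and the nominal steepest feasible direction $(-1,0)$ immediately leaves $\mathcal F$. Function values must therefore be used to change the direction as well as the step length.

## III. SEQUENTIAL MINIMUM-NORM CORRECTION

### A. Search Direction via Repeated Corrections

For $R\ge0$, define the convex nondecreasing functions
$$H_i(R)=\max_{0\le s\le R}\{\delta_is+3L(R^2-s^2)\}=\delta_iR+\frac{(6LR-\delta_i)_+^2}{12L}.\tag{5}$$
For $x\in\mathcal F$, set $a_0=0$ and $a_i=f_i(x)$ for $i\in[m]$. Our stationarity measure is
$$\Theta(x)=-\min_{p\in\mathbb R^n}\max_{i\in[0,m]}\{a_i+\nabla f_i(x)^\top p+H_i(\|p\|)\}.\tag{6}$$
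The minimum exists by coercivity, and $p=0$ shows that $\Theta(x)\ge0$. The measure involves the true gradients and is never computed. Put
$$\omega(\theta)=\sqrt{\delta_{\min}^2+12L\theta}-\delta_{\min}.\tag{7}$$
Then $\omega(\theta)\le\sqrt{12L\theta}$, and $\omega(\theta)\le6L\theta/\delta_{\min}$ if $\delta_{\min}>0$.

**Lemma 1 (Stationarity certificate).** Every $x\in\mathcal F$ is $(\omega(\Theta(x)),\Theta(x))$-stationary.

*Proof:* See Section VI-A.

Fix $x\in\mathcal F$ and one set of estimates $\hat g_i=\widehat{\nabla f}_i(x)$. Write
$$\phi_0(d)=f_0(x+d)-f_0(x),\qquad \phi_i(d)=f_i(x+d),\quad i\in[m].$$
Given a target $\tau>0$, start from $d_0=0$ and iterate
$$\begin{aligned}y_j&=\arg\min_y\{\|y\|^2:\ \phi_i(d_j)+\hat g_i^\top y\le-\tau,\ i\in[0,m]\},\\ d_{j+1}&=d_j+y_j.\end{aligned}\tag{8}$$
Each correction costs one convex quadratic program and one value call. Only the right-hand side of the program changes with $j$.

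**Theorem 1 (Linear convergence of the corrections).** Let Assumption 1 and (2) hold, and let $0<\tau\le\Theta(x)$. Then every program in (8) is feasible, and for all $j\ge0$,
$$\max_{i\in[0,m]}\phi_i(d_{j+1})\le-\tau+\Big(\frac23\Big)^j\Big(2\tau+\frac{\delta_{\max}^2}{4L}\Big).\tag{9}$$

*Proof:* See Section VI-B.

The procedure $\mathrm{Correct}(x,\tau,J)$ runs at most $J$ corrections. It *succeeds*, returning $x+d_j$, as soon as $\max_i\phi_i(d_j)\le-\tau/2$. It *fails* if a program is infeasible or if $J$ corrections pass without success. By (9), success is guaranteed when
$$\tau\le\Theta(x)\qquad\text{and}\qquad(3/2)^{J-1}\ge4+\frac{\delta_{\max}^2}{2L\tau}.\tag{10}$$

### B. Sequential Correction with Backtracking on the Target

Algorithm 1 searches for a suitable target and lets the correction budget grow slowly. Iteration $k$ uses one gradient call and $O(\log^2(k+2))$ value calls.

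> **Algorithm 1: Safe Sequential Correction**
>
> **Require:** $x^0\in\mathcal F$ and any $\tau_{\rm init}>0$.
>
> For $k=0,1,2,\dots$:
> 1. Make one gradient call at $x^k$.
> 2. Set $A_k=(k+1)(k+2)$ and $J_k=1+\lceil\log_{3/2}(4+A_k)\rceil$.
> 3. For $\tau=\tau_{\rm init},\tau_{\rm init}/2,\dots$, while $\tau\ge\tau_{\rm init}/A_k$, run $\mathrm{Correct}(x^k,\tau,J_k)$. Stop at the first success.
> 4. Let $x^{k+1}$ be the returned point, or $x^k$ if every run failed.

**Proposition 1 (KKT conditions).** Let Assumption 2 hold, and set $\Lambda=2(\sigma+G+\delta_0)/\sigma$. Suppose $x$ is $(\xi,\theta)$-stationary, with $\xi,\theta\ge0$, $\xi+\theta\le\sigma/2$, and $f_0(x)\le f_0(x^0)$. Then some $\mu\in\mathbb R_+^m$ with $1+\sum_i\mu_i\le\Lambda$ satisfies
$$\Big\|\nabla f_0(x)+\sum_{i=1}^m\mu_i\nabla f_i(x)\Big\|\le\delta_0+\sum_{i=1}^m\mu_i\delta_i+\Lambda\xi,\qquad\sum_{i=1}^m\mu_i|f_i(x)|\le\Lambda\theta.\tag{11}$$

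*Proof:* See Section VI-C.

**Theorem 2 (Feasibility and convergence to the floor).** Let Assumption 1 hold, let $\{x^k\}$ be generated by Algorithm 1, and set
$$D=4\Delta+\max\{2\tau_{\rm init},\delta_{\max}^2/L\}.$$

(a) For arbitrary gradient estimates, all iterates are feasible and $f_0(x^k)$ is nonincreasing. If $x^K\ne x^0$, then
$$f_i(x^K)\le-\frac{\tau_{\rm init}}{2K(K+1)},\qquad i\in[m].\tag{12}$$

(b) If $\mathcal G$ is the set of iterations at which (2) holds, then
$$\sum_{k\in\mathcal G}\min\{\Theta(x^k),\tau_{\rm init}\}\le D.\tag{13}$$

(c) Suppose (2) holds at every iteration. Then $\Theta(x^k)\to0$, and every limit point is a floor point. For each $K>D/\tau_{\rm init}$, some $x^k$ with $k<K$ is $(\xi_K,D/K)$-stationary, where
$$\xi_K=\sqrt{\delta_{\min}^2+12LD/K}-\delta_{\min}.\tag{14}$$
Under Assumption 2, this iterate satisfies (11) with $(\xi,\theta)=(\xi_K,D/K)$ once $\xi_K+D/K\le\sigma/2$.

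(d) Suppose instead that the estimates are random and that, given the past, (2) holds at each iteration with probability at least $q>0$. Then
$$\sum_{k\ge0}\mathbb E\min\{\Theta(x^k),\tau_{\rm init}\}\le D/q,$$
and almost surely every limit point is a floor point.

*Proof:* See Section VI-D.

The excess KKT residual is therefore $O(1/K)$ when $\delta_{\min}>0$, and $O(K^{-1/2})$ in all cases. Since the algorithm never uses the $\delta_i$, the theorem holds for all choices of them simultaneously. Part (d) needs no moment or unbiasedness condition. It covers unbounded gradient noise, which [1] leaves for future work.

When $L$ and an error bound are known, a fixed target gives a stopping rule with a certified output.

**Theorem 3 (Evaluation complexity).** Let Assumption 1 and (2) hold with all $\delta_i=\delta$. For $\varepsilon>\delta$, set
$$\tau=\frac{\varepsilon^2-\delta^2}{12L},\qquad J=1+\Big\lceil\log_{3/2}\Big(4+\frac{6\delta^2}{\varepsilon^2-\delta^2}\Big)\Big\rceil.$$
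There is a deterministic method with feasible iterates and decreasing objective values whose output $x$ satisfies, for some $\lambda\in\mathcal S$,
$$\Big\|\sum_{i=0}^m\lambda_i\nabla f_i(x)\Big\|\le\varepsilon,\qquad\sum_{i=1}^m\lambda_i|f_i(x)|\le\tau.$$
It makes at most
$$1+\frac{24L\Delta}{\varepsilon^2-\delta^2}\tag{15}$$
gradient calls. Besides one value call at $x^0$, it makes at most $\min\{J,m+2\}$ value calls per gradient call.

*Proof:* See Section VI-E.

## IV. LOWER BOUNDS

In this section a method is defined in every dimension. It may be randomized, may know all constants, and may query infeasible points. Each *call* returns both the values and the gradient estimates. The first call is at $x^0$, and the output counts as the last call. Write $b(\mu)=\delta_0+\sum_{i=1}^m\mu_i\delta_i$.

**Theorem 4 (Optimality of the floor).** Fix $L>0$, error bounds with $\delta_{\max}>0$, $\mu^\star\in\mathbb R_+^m$, $\eta\in(0,1)$, and an integer $T\ge1$. For every method making $T$ calls, there are a convex instance in dimension $m+T+\lceil2T/\eta\rceil$ and an oracle satisfying (2) with the following properties. Assumptions 1 and 2 hold, $x^0$ is strictly feasible, and $\mu^\star$ is the unique optimal multiplier. With probability at least $1/2$, every queried point satisfies
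$$\Big\|\nabla f_0(x)+\sum_{i=1}^m\mu_i\nabla f_i(x)\Big\|\ge(1-\eta)\max\{b(\mu),b(\mu^\star)\}\qquad\text{for all }\mu\in\mathbb R_+^m.$$

*Proof:* See Section VI-F.

The dimension must grow with $T$ in such a statement, because $n+1$ exact value calls determine all gradients to arbitrary accuracy.

**Theorem 5 (Optimality of the rate).** There is a numerical constant $c_\star>0$ with the following property. Let $L,\Delta>0$, $\varepsilon>\delta\ge0$, $\Delta\ge\delta^2/L$, and
$$T<\frac{c_\star L\Delta}{\varepsilon^2-\delta^2}.$$
For every $m\ge1$ and every method making $T$ calls, there are an instance and an oracle satisfying Assumptions 1 and 2 and (2), with all $\delta_i=\delta$, strictly feasible $x^0$, and $f_0(x^0)-f^\star\le\Delta$, such that the following holds. With probability at least $1/3$, every queried point has $\|\sum_i\lambda_i\nabla f_i(x)\|>\varepsilon$ for all $\lambda\in\mathcal S$.

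*Proof:* See Section VI-G.

Thus the total number of calls in Theorem 3 is optimal up to a constant for every fixed $m$. It is also optimal uniformly in $m$ when $\delta/\varepsilon$ is bounded away from one. In general, the two bounds differ by a factor $O(\min\{m,J\})$.

## V. CONCLUSION

With exact function values, gradient errors impose the dimension-free KKT floor $\delta_0+\sum_i\mu_i\delta_i$. An anytime-feasible method reaches this floor without knowing the errors. For a common error level, the cost of approaching the corresponding Fritz John floor is of order $L\Delta/(\varepsilon^2-\delta^2)$. We have not determined whether the logarithmic factor in value calls is necessary when $m$ is large and $\varepsilon$ is close to $\delta$.

## VI. APPENDIX

Throughout, $g_i=\nabla f_i(x)$ and $e_i=g_i-\hat g_i$.

### A. Proof of Lemma 1

The optimality condition for a maximum of finitely many convex functions, applied to (6), gives $\lambda\in\mathcal S$ with
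$$\sum_i\lambda_i\{a_i+g_i^\top p+H_i(\|p\|)\}\ge-\Theta(x)\qquad\text{for all }p.$$
Taking $p=0$ yields $\sum_{i\ge1}\lambda_i|f_i(x)|\le\Theta(x)$.

Let $g=\sum_i\lambda_ig_i$. We may assume $g\ne0$. Take $p=-Rg/\|g\|$ with $R>0$. Since $a_i\le0$, (5) gives
$$\|g\|\le\sum_i\lambda_i\delta_i+\frac1R\Big(\Theta(x)+\frac{(6LR-\delta_{\min})_+^2}{12L}\Big).$$
Put $Q=(\delta_{\min}^2+12L\Theta(x))^{1/2}$. If $Q>0$, the choice $R=Q/(6L)$ makes the last term equal to $Q-\delta_{\min}=\omega(\Theta(x))$. If $Q=0$, let $R\downarrow0$. ∎

### B. Proof of Theorem 1

*A short comparison step.* Since $\tau\le\Theta(x)$, there is $p$ with
$$a_i+g_i^\top p+H_i(\|p\|)\le-\tau,\qquad i\in[0,m].\tag{16}$$
We may choose it so that
$$\|p\|^2\le R_\tau^2:=\frac{\tau}{3L}+\frac{\delta_{\max}^2}{36L^2}.\tag{17}$$
Indeed, on $R\ge R_\tau$ the function
$$\frac{\tau+H_i(R)}R=\frac{\tau+\delta_i^2/(12L)}R+3LR$$
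is nondecreasing. If $\|p\|>R_\tau$, set $t=R_\tau/\|p\|$. Because $a_i\le0$,
$$a_i+tg_i^\top p\le t(a_i+g_i^\top p)\le-t(\tau+H_i(\|p\|))\le-\tau-H_i(R_\tau).$$
Hence $tp$ also satisfies (16). Fix $p$ satisfying (16) and (17), and let $R=\|p\|$.

*The invariant.* Let $\kappa_j=(2/3)^j$. We prove by induction that
$$\phi_i(d_j)+\kappa_j\hat g_i^\top(p-d_j)\le-\tau,\qquad i\in[0,m].\tag{18}$$
This says that $\kappa_j(p-d_j)$ is feasible for the $j$th program. For $j=0$ it follows from (16), since $\phi_i(0)=a_i$ and $-e_i^\top p\le\delta_iR\le H_i(R)$.

Assume (18) for all indices up to $j$. For $l\le j$, the vector $y_l$ is the projection of the origin onto a closed convex set containing $\kappa_l(p-d_l)$. Therefore $s_l=y_l/\kappa_l$ satisfies $s_l^\top(p-d_l)\ge\|s_l\|^2$, and so
$$\|p-d_l-ts_l\|^2\le\|p-d_l\|^2-t(2-t)\|s_l\|^2,\qquad t\ge0.\tag{19}$$
Taking $t=\kappa_l$ shows that $\|p-d_l\|$ is nonincreasing. In particular,
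$$\|s_j\|\le\|p-d_j\|\le R,\qquad\|d_j\|\le2R.\tag{20}$$

Write $\kappa=\kappa_{j+1}$, and consider the extrapolated point
$$z=d_j+y_j/\kappa=d_j+\tfrac32s_j.$$
Apply (19) with $t=\kappa_l$ for $l<j$ and with $t=3/2$ for $l=j$. Summing gives
$$R^2-\|p-z\|^2\ge\sum_{l<j}\kappa_l\|s_l\|^2+\tfrac34\|s_j\|^2.$$
Thus $\|p-z\|\le R$. Since $\sum_l\kappa_l\le3$ and $(3/2)^2/(3/4)=3$, the Cauchy–Schwarz inequality also gives
$$\Big(\|d_j\|+\frac{\|y_j\|}\kappa\Big)^2\le\Big(\sum_{l<j}\kappa_l\|s_l\|+\tfrac32\|s_j\|\Big)^2\le6(R^2-\|p-z\|^2).\tag{21}$$

*Curvature.* Let $r_i(d)=\phi_i(d)-a_i-g_i^\top d$ and $\rho_i=r_i(d_{j+1})-r_i(d_j)$. Both $r_i$ and its $L$-Lipschitz gradient vanish at the origin. Hence
$$r_i(d_j)\le\tfrac L2\|d_j\|^2,\qquad\rho_i\le L\|d_j\|\|y_j\|+\tfrac L2\|y_j\|^2.\tag{22}$$
Using $\kappa\le1$ and (21), we obtain
$$r_i(d_j)+\frac{\rho_i}\kappa\le\frac L2\Big(\|d_j\|+\frac{\|y_j\|}\kappa\Big)^2\le3L(R^2-\|p-z\|^2).\tag{23}$$

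*The induction step.* The constraints of (8) give
$$\phi_i(d_{j+1})=\phi_i(d_j)+g_i^\top y_j+\rho_i\le-\tau+e_i^\top y_j+\rho_i.\tag{24}$$
The definition of $r_i$ gives the identity
$$\phi_i(d_{j+1})+\hat g_i^\top(p-d_{j+1})=a_i+g_i^\top p+e_i^\top(d_j+y_j-p)+r_i(d_j)+\rho_i.$$
Add $\kappa$ times this identity to $1-\kappa$ times (24):
$$\phi_i(d_{j+1})+\kappa\hat g_i^\top(p-d_{j+1})\le-(1-\kappa)\tau+\kappa\Big[a_i+g_i^\top p+e_i^\top(z-p)+r_i(d_j)+\frac{\rho_i}\kappa\Big].$$
Put $s=\|p-z\|\in[0,R]$. By (23), (5), and (16), the bracket is at most
$$a_i+g_i^\top p+\delta_is+3L(R^2-s^2)\le a_i+g_i^\top p+H_i(R)\le-\tau.$$
This proves (18) for $j+1$.

*The rate.* By (20), $\|y_j\|\le\kappa_jR$. Substituting (20) and (22) into (24) gives
$$\phi_i(d_{j+1})+\tau\le\kappa_j(\delta_{\max}R+3LR^2).$$
Finally, Young's inequality and (17) give
$$\delta_{\max}R+3LR^2\le\frac{\delta_{\max}^2}{12L}+6LR^2\le2\tau+\frac{\delta_{\max}^2}{4L}.\qquad∎$$

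### C. Proof of Proposition 1

Take $\lambda$ from (3) and $v$ from Assumption 2. Then
$$-\xi\le\sum_{i=0}^m\lambda_i(g_i^\top v+\delta_i\|v\|)\le\lambda_0(G+\delta_0)-(1-\lambda_0)\sigma+\theta.$$
Since $\xi+\theta\le\sigma/2$, it follows that $\lambda_0\ge1/\Lambda$. Set $\mu_i=\lambda_i/\lambda_0$ and divide (3) by $\lambda_0$. ∎

### D. Proof of Theorem 2

(a) A success with target $\tau$ lowers $f_0$ by at least $\tau/2$ and gives $f_i\le-\tau/2$ for all $i\in[m]$. Both facts are checked with exact values. Every target used before iteration $K$ is at least $\tau_{\rm init}/(K(K+1))$. Applying this to the most recent success proves (12).

(b) Put $C=\max\{\tau_{\rm init},\delta_{\max}^2/(2L)\}$ and $\theta_k=\min\{\Theta(x^k),\tau_{\rm init}\}$. Let $k\in\mathcal G$, and suppose $\theta_k\ge2C/A_k$. Some $\tau=2^{-l}\tau_{\rm init}$, with $l\ge0$ an integer, lies in $(\theta_k/2,\theta_k]$. Since $\tau>C/A_k$, this target is in the search range and satisfies (10) with $J=J_k$. The search therefore succeeds at this target or a larger one, and $f_0$ drops by at least $\theta_k/4$.

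Consequently, for every $k\in\mathcal G$,
$$\theta_k\le4\big(f_0(x^k)-f_0(x^{k+1})\big)+\frac{2C}{A_k}.$$
The decreases are nonnegative and sum to at most $\Delta$, while $\sum_{k\ge0}1/A_k=1$. This proves (13).

(c) By (13), $\theta_k\to0$, so $\Theta(x^k)\to0$. Along a convergent subsequence of iterates, the multipliers from Lemma 1 have a limit point in $\mathcal S$. Passing to the limit in (3) shows that the limit of the subsequence is a floor point.

If $K>D/\tau_{\rm init}$, some $k<K$ has $\theta_k\le D/K<\tau_{\rm init}$, and hence $\Theta(x^k)\le D/K$. Lemma 1 and Proposition 1 give the remaining claims.

(d) The quantity $\theta_k$ is determined before the $k$th gradient call, so $\mathbb E[\theta_k\mathbf 1_{\{k\in\mathcal G\}}]\ge q\,\mathbb E\theta_k$. Taking expectations in (13) gives the bound. In particular, $\sum_k\theta_k<\infty$ almost surely, and the limit argument of (c) applies. ∎

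### E. Proof of Theorem 3

Repeatedly make a gradient call and run $\mathrm{Correct}(x,\tau,J)$. On success, move to the returned point. At the first failure, output the current $x$.

Each success preserves feasibility and lowers $f_0$ by at least $\tau/2$, which gives (15). The choice of $J$ satisfies the second condition in (10), so failure implies $\Theta(x)<\tau$. Since $\delta+\omega(\tau)=\varepsilon$, Lemma 1 gives the stated residuals.

If $m+2<J$, replace $\mathrm{Correct}$ by the following step. Let $V=\operatorname{span}\{\hat g_0,\dots,\hat g_m\}$, with orthogonal projector $P$ and orthonormal basis $\{q_l\}$. Set $h=2\sqrt{\tau/((m+1)L)}$ and compute
$$\tilde g_i=\sum_l\frac{\phi_i(hq_l)-a_i}{h}\,q_l.$$
Let $\bar d$ minimize $M(d)=\max_i\{a_i+\tilde g_i^\top d\}+2L\|d\|^2$ over $V$. Accept $x+\bar d$ if $\max_i\phi_i(\bar d)\le-\tau/2$. This takes at most $m+2$ value calls. It remains to show acceptance whenever $\Theta(x)\ge\tau$.

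Smoothness gives $\|\tilde g_i-Pg_i\|^2\le(m+1)L^2h^2/4=L\tau$. Thus
$$|(\tilde g_i-g_i)^\top d|\le\tau/4+L\|d\|^2,\qquad d\in V.\tag{25}$$
Take $p$ satisfying (16), and put $s=\|p-Pp\|$. Since $(I-P)g_i=(I-P)e_i$, we have $g_i^\top Pp\le g_i^\top p+\delta s$. By (25), (5), and (16),
$$M(Pp)\le\max_i\{a_i+g_i^\top p+\delta s+3L(\|p\|^2-s^2)\}+\tau/4\le-3\tau/4.$$
Smoothness and (25) now give $\phi_i(\bar d)\le M(\bar d)+\tau/4\le-\tau/2$ for every $i$. ∎

### F. Proof of Theorem 4

Both lower bounds use the following standard fact.

**Lemma 2 (Hidden direction).** Let $v$ be uniform on the unit sphere of $\mathbb R^N$, with $N>T$. Suppose each $z^t$, $t\le T$, is a measurable function of $v^\top z^1,\dots,v^\top z^{t-1}$ and of a random seed independent of $v$. Let $P$ project onto $\operatorname{span}\{z^1,\dots,z^T\}$. Then $\mathbb E\|Pv\|^2\le T/(N-T)$, and for all real $\alpha,\beta$,
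$$\|\alpha v+\beta z^t\|^2\ge\alpha^2(1-\|Pv\|^2).\tag{26}$$

*Proof:* Let $q_t$ be the unit vector added by Gram–Schmidt at step $t$, or zero if none is added. Condition on the seed and the first $t-1$ answers, which determine $q_t$. By rotational invariance and induction, the component of $v$ orthogonal to the earlier queries is conditionally uniform on a sphere of radius at most one, in a subspace of dimension greater than $N-T$. Hence $\mathbb E(q_t^\top v)^2\le1/(N-T)$. Summing over $t$ gives the first claim. Applying $I-P$ to $\alpha v+\beta z^t$ gives (26). ∎

Set $N=T+\lceil2T/\eta\rceil$ and $c=\delta_{\max}\sqrt{(m+1)/\eta}$. For a unit vector $v$ and $x=(y,z)\in\mathbb R^m\times\mathbb R^N$, define
$$\psi(z)=v^\top z+\frac{L}{2\delta_{\max}}\|z\|^2,\qquad f_0=-c\,\mu^{\star\top}y+\delta_0\psi(z),\qquad f_i=cy_i+\delta_i\psi(z).$$
These functions are convex and satisfy Assumption 1, and $x^0=(-\mathbf 1,0)$ is strictly feasible.

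Since $f_0=b(\mu^\star)\psi-\sum_i\mu_i^\star f_i$, a solution is obtained by minimizing $\psi$ and making all constraints active. Stationarity in $y$ forces its multiplier to be $\mu^\star$. The direction $(-\mathbf 1/\sqrt m,0)$ gives the margin in Assumption 2, because $c>\sqrt m\,\delta_{\max}$. The gradient bound also holds: $z$ is bounded on the feasible sublevel set if $\delta_0>0$, and $\nabla f_0$ is constant otherwise.

The oracle returns $\nabla f_i-(0,\delta_iv)$, which satisfies (2) and does not depend on $v$. The values depend on $v$ only through $v^\top z$. For uniform $v$, Lemma 2 and Markov's inequality give $\|Pv\|^2\le\eta$ with probability at least $1/2$. By averaging, the same probability bound holds for some fixed $v$.

On this event, (26) gives $\|\nabla\psi\|^2\ge1-\eta$ at every query. Also $c^2\|\mu-\mu^\star\|^2\ge(b(\mu)-b(\mu^\star))^2/\eta$ by Cauchy–Schwarz. The squared KKT residual therefore satisfies
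$$c^2\|\mu-\mu^\star\|^2+b(\mu)^2\|\nabla\psi\|^2\ge\frac{(b(\mu)-b(\mu^\star))^2}\eta+(1-\eta)b(\mu)^2.$$
The right side is at least $(1-\eta)^2b(\mu)^2$. Minimizing it over the real number $b(\mu)$ shows that it is also at least
$$\frac{b(\mu^\star)^2}{\eta+1/(1-\eta)}\ge(1-\eta)^2b(\mu^\star)^2.\qquad∎$$

### G. Proof of Theorem 5

We use the first-order case of [18, Theorem 2], which provides a numerical constant $c_0>0$ with the following property. Let $L,\Delta',\gamma>0$ and $T<c_0L\Delta'/\gamma^2$. For every randomized method using exact values and gradients, there is a function $h$ on some $\mathbb R^d$, with $L$-Lipschitz gradient and $h(0)-\inf h\le\Delta'$, such that with probability at least $1/2$ the first $T$ queries all satisfy $\|\nabla h\|>\gamma$.

Take $\Delta'=\Delta/2$, $\gamma^2=2(\varepsilon^2-\delta^2)$, and $c_\star=c_0/4$. Choose $N>T$ with $\delta^2T/(N-T)\le(\varepsilon^2-\delta^2)/6$. For any $h$ in the above class, a unit vector $v\in\mathbb R^N$, and $x=(y,z,w)\in\mathbb R^d\times\mathbb R^N\times\mathbb R$, define
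$$\begin{aligned}f_0(x)&=h(y)+\delta v^\top z+\tfrac L2\|z\|^2,\\ f_i(x)&=f_0(x)-f_0(0)-1+(\delta+1)w,\qquad i\in[m].\end{aligned}$$
Assumption 1 holds, $x^0=0$ is strictly feasible, and
$$f_0(0)-\inf f_0\le\Delta/2+\delta^2/(2L)\le\Delta.$$
Assumption 2 holds with the direction $(0,0,-1)$, $\sigma=1$, and $G=\sqrt{2L\Delta}$. The oracle returns $\nabla f_i-(0,\delta v,0)$.

Given a method for the constrained problem, draw $v$ uniformly and simulate this oracle. Each call needs one query to $h$, and the first supplies $h(0)$. The simulation is a randomized method for $h$. The cited theorem therefore gives a fixed $h$ for which, with probability at least $1/2$, all queries satisfy $\|\nabla h(y)\|^2>2(\varepsilon^2-\delta^2)$.

For this $h$, the answers depend on $v$ only through $v^\top z$. By Lemma 2 and Markov's inequality, $\delta^2\|Pv\|^2\le\varepsilon^2-\delta^2$ with probability at least $5/6$. Both events occur together with probability at least $1/3$. By averaging, this remains true for some fixed $v$.

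All the gradients $\nabla f_i$ have the same $(y,z)$-component. On the two events, (26) therefore gives, at every query and for every $\lambda\in\mathcal S$,
$$\Big\|\sum_i\lambda_i\nabla f_i\Big\|^2\ge\|\nabla h(y)\|^2+\|\delta v+Lz\|^2>2(\varepsilon^2-\delta^2)+\delta^2-(\varepsilon^2-\delta^2)=\varepsilon^2.\qquad∎$$
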